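# How Many Pure Indicators Does a Latent Variable Need? An $N/\sqrt n$ Threshold for Linear Models with Bounded Ancestry and Diffuse Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variables are often discovered by discarding measured variables until the remainder fits a factor model. We determine when such a fit shows that the factors exist, given $N$ measured variables and $n$ observations. We assume (a) a linear Gaussian model on a directed acyclic graph; (b) a bounded number of ancestors for each measured variable; and (c) bounded random coefficients with bounded joint densities, and error variances bounded above and below. The graph is otherwise arbitrary.

We prove that, with high probability, every set of measured variables whose correlations with the whole pool fit $q$ factors to within $\tau$ consists of pure indicators of at most $q$ actual vertices, apart from $O(1+N\tau^{1-\epsilon})$ members. This gives a polynomial-time procedure that reports only actual vertices and estimates their correlations. For $N$ polynomial in $n$, it finds every vertex with order $1+Nn^{-1/2+\epsilon}$ pure indicators. The exponent is optimal: with $Nn^{-1/2-\epsilon}$ pure indicators each, no procedure can tell whether two latents are independent or one strongly causes the other. Finally, a single polynomially large pool driven by $k$ independent factors contains, for every linear Gaussian causal model on $k$ latents, a subset statistically indistinguishable from a pure measurement of that model.

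**Keywords:** Latent variable models, causality, measurement models, rank constraints, variable selection

## 1. What will be shown

Silva, Scheines, Glymour and Spirtes (2006) proved that latent causes can be discovered without assuming that the data have a simple factor structure. Their procedure, BuildPureClusters, removes measured variables until the rest satisfy the tetrad constraints of a pure measurement model. Each latent in its output then corresponds to a vertex of the true graph, however complicated that graph is. Three indicators per reported latent are enough.

That guarantee concerns exact constraints on a fixed set of variables. An investigator with a large item bank, or thousands of gene expression levels, is in a different position. Constraints can be checked only up to sampling error, and there are many subsets to try. A subset may fit because it measures one cause, or because the search has collected variables that happen to mix several causes in nearly the same proportions. Such an accident belongs to the population, so it survives replication in a new sample of the same size.

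We locate the boundary between these cases for linear Gaussian models in which each measured variable has boundedly many ancestors and the coefficients are not finely tuned. Section 4 states the assumptions precisely. There are three results.

1. **Large clusters are real, however they were selected.** Suppose the correlations of a set of measured variables with the entire pool fit $q$ factors to within $\tau$. Then all but about $N\tau$ of its members are pure indicators of at most $q$ vertices of the true graph (Theorem 4). With high probability this holds for all sets at once. It also tolerates a limited number of correlated errors per variable.

2. **About $N/\sqrt n$ pure indicators are sufficient and, in the worst case, necessary.** A polynomial-time procedure finds every vertex with that many pure indicators and reports nothing spurious (Theorem 5). With fewer, no procedure can learn even a two-latent structural model (Theorem 7). For $N$ polynomial in $n$, the bounds agree up to factors $n^{\epsilon}$. In particular, no fixed number of indicators per latent suffices once $N\ge n^{1/2+\epsilon}$.

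3. **Selection can confirm every theory.** One pool generated by $k$ independent factors contains an apparently pure measurement model for every linear Gaussian structural model on $k$ latents, once $N\ge n^{(k-1)/2}\log^2 n$ (Theorem 8).

## 2. An illustration

Let $L_1,L_2$ be independent standard normal latents. Let each measured variable be
$$X_j=x_{j1}L_1+x_{j2}L_2+\zeta_j,$$
with independent standard normal errors and loadings drawn uniformly from $[-1,1]^2$. No variable is a pure indicator of either latent.

Fix a unit vector $u$ and write $x_j=\ell_ju+z_ju^\perp$. On the order of $N\theta$ variables have $|z_j|\le\theta$. They look like pure indicators of $u_1L_1+u_2L_2$, which in general is not a vertex of the graph. Repeating the selection with a second direction produces two apparent latents with any desired correlation.

How small must $\theta$ be to escape detection? For $j\ne w$,
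$$\operatorname{cov}(X_j,X_w)=\ell_j\ell_w+z_jz_w. \tag{1}$$
If both variables were retained, the misfit is at most $\theta^2$. If $w$ is a typical discarded variable, the misfit is of order $\theta$. With sampling error $n^{-1/2}$, checking covariances one at a time therefore admits a false cluster of size about $Nn^{-1/4}$ when only the retained variables are used. It admits one of size about $Nn^{-1/2}$ when the discarded variables are used too.

We will show that, under our assumptions, no graph is substantially worse than this one, and no method is substantially better than checking against the discarded variables.

## 3. Related work

The closest result is Theorem 14 of Silva et al. (2006), which maps the latents of an exactly fitting pure submodel to true latents. Silva (2010) retains some impure indicators, and Kummerfeld and Ramsey (2016) give a faster clustering search. Trek separation (Sullivant et al., 2010) explains exact rank constraints of every order. It underlies the methods of Huang et al. (2022) and Dong et al. (2024), which recover more structure under graphical conditions. Recent work treats non-Gaussian equivalence without structural assumptions (Dai et al., 2026) and nonlinear rank constraints (Li et al., 2026). To our knowledge, none of these results covers a set chosen from a growing pool because it fits approximately.

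Bing et al. (2020, 2023) estimate factor models with pure variables in high dimensions. They assume a model of that form, and treat nearly pure variables through separation conditions or additional error terms. We ask when the fit itself is evidence that the factors exist. Our procedure borrows the comparison of approximately parallel correlation rows from Bing et al. (2023).

Robins et al. (2003) showed that faithfulness does not give uniform consistency. Uhler et al. (2013) and Lin et al. (2014) measured the sets of parameters on which partial correlations nearly vanish. We similarly regard coefficients as random. In a large pool, however, some accidental constraints are to be expected, so we bound how many can occur together.

In psychometrics, Thomson (1916) showed that many small causes can imitate one factor. MacCallum et al. (1992) documented capitalization on sampling error in model search. VanderWeele and Vansteelandt (2022) use an outside variable to test the structural interpretation of a factor.

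Two proof ideas come from elsewhere. The extraction of a spread subfamily is from work on sunflowers (Erdős and Rado, 1960; Alweiss et al., 2021). The lower bound uses mixtures with matching moments (Lepski et al., 1999).

## 4. Notation, assumptions and definitions

Let $G$ be a directed acyclic graph (DAG) and $\mathbf O$ a set of $N$ measured vertices. Write $\operatorname{An}(v)$ for the ancestors of $v$, including $v$. We delete vertices with no measured descendant. The variables satisfy
$$X_v=\sum_{u\to v}\lambda_{uv}X_u+\zeta_v,$$
with independent centered Gaussian errors. The coefficients are drawn once, and then $n$ independent observations of $X_{\mathbf O}$ are taken. Population and sample correlations are written $\rho_{jw}$ and $\hat\rho_{jw}$.

For constants $s$ and $K$, we assume:

**A1** Every measured variable has at most $s$ ancestors.

**A2** The coefficients lie in $[-K,K]$. The error variances are fixed numbers in $[1/K,K]$.

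**A3** For every $d$, any $d$ of the coefficients have a joint density bounded by $K^d$.

**Definition 1 (Diffuse model)** *A graph, error variances and a law for the coefficients satisfying A1–A3 form a diffuse model.*

A3 is a quantitative form of the usual measure-zero argument for faithfulness. It holds for independent coefficients with bounded densities. The number of latents is unrestricted, and measured variables may cause other measured variables or latents.

**Definition 2 (Pure indicator)** *Let $\mathbf S$ be a set of vertices and $j\in\mathbf O\setminus\mathbf S$. Let $P(j,\mathbf S)$ consist of $j$ and all vertices with a directed path to $j$ that avoids $\mathbf S$. A* partner *of $j$ is a measured $w\ne j$ with an ancestor in $P(j,\mathbf S)$.*

*We call $j$* $e$-pure for $\mathbf S$ *if it has at most $e$ partners and no vertex of $P(j,\mathbf S)$ is an ancestor of a member of $\mathbf S$. If moreover $\mathbf S=\{v\}$ and $v\in\operatorname{An}(j)$, we call $j$ an* $e$-pure indicator of $v$.

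If $j$ is $e$-pure for $\mathbf S$, then $X_j$ is a linear combination of $X_{\mathbf S}$ plus a residual. The residual is independent of $X_{\mathbf S}$ and of all measured variables other than $j$ and its partners. So $\mathbf S$ d-separates $j$ from the rest of the pool with at most $e$ exceptions. A childless variable whose only parent is $v$ is a $0$-pure indicator of $v$.

**Definition 3 (Coherent set)** *A set $\mathbf J\subseteq\mathbf O$ is $(q,\tau,e)$-coherent if there are vectors $f_j,y_w\in\mathbb R^q$ such that, for each $j\in\mathbf J$,*
$$|\rho_{jw}-f_j\cdot y_w|\le\tau$$
*for all but at most $e$ variables $w\in\mathbf O\setminus\{j\}$. We call those $w$* exceptional *for $j$.*

Here $w$ ranges over the whole pool. Any set of variables that are $e$-pure for the same $q$ vertices is $(q,0,e)$-coherent.

## 5. Certifying measurement models after selection

The main theorem is an approximate converse of the last observation.

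**Theorem 4** *Fix $s,K,q\ge1$ and $\epsilon\in(0,1)$. There are constants $C$ and $m_0$, depending only on these, with the following property. Take any diffuse model, any $\tau\in(0,1)$, and integers $e\ge0$ and*
$$m\ge\max\{m_0(e+1),\;N\tau^{1-\epsilon}\}.$$
*With probability at least $1-C\tau^{\epsilon/2}$ over the coefficients, for every $(q,\tau,e)$-coherent set $\mathbf J$ there is a set $\mathbf S$ of at most $q$ vertices of $G$ such that fewer than $m$ members of $\mathbf J$ fail to be $4e$-pure for $\mathbf S$.*

The hypothesis on $\mathbf J$ is numerical and approximate, while the conclusion is an exact statement about the graph. Since the event covers every $\mathbf J$, the set may be chosen using the data, earlier studies, or even the true coefficients. The example of Section 2 shows that the exponent $1-\epsilon$ cannot be replaced by any exponent greater than 1.

For $q=1$, the relevant coherent sets can be found efficiently. Put
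$$\delta=\sqrt{\log(Nn)/n},\qquad \kappa=\delta^{\epsilon/20},\qquad \tau=\delta/\kappa^5=\delta^{1-\epsilon/4}. \tag{2}$$

---

**Algorithm CertifyClusters**

Input: the sample correlations; $e$, $m$, $\kappa$, $\tau$.

1. Call $j$ *strong* if $|\hat\rho_{jw}|\ge\kappa^2$ for at least $m$ variables $w\ne j$.
2. For each measured $i$, let $\mathbf J_i$ be the set of strong $j$ for which some number $f_j$ satisfies $|\hat\rho_{jw}-f_j\hat\rho_{iw}|\le\tau$ for all but at most $2e+1$ variables $w\ne j$. Store these numbers with $\mathbf J_i$. Retain $\mathbf J_i$ if it has at least $20m$ members.
3. For retained sets $\mathbf J,\mathbf J'$, let $\hat\Phi(\mathbf J,\mathbf J')$ be the median, over $(j,j',j'')\in\mathbf J^3$ and $(l,l',l'')\in\mathbf J'^3$, of
$$\operatorname{sign}(f_jf_l)\,\hat\rho_{jl}\left|\frac{\hat\rho_{j'j''}\,\hat\rho_{l'l''}}{\hat\rho_{jj'}\hat\rho_{jj''}\,\hat\rho_{ll'}\hat\rho_{ll''}}\right|^{1/2}.$$
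Count undefined values as zero.
4. Scan the retained sets. Drop a set if $|\hat\Phi|>1-\kappa$ between it and a set already kept.
5. Return the kept sets and the matrix $\hat\Phi$ among them, with unit diagonal.

*Table 1: Finds clusters and latent correlations, checking each cluster against the whole pool.*

---

Membership in Step 2 asks whether some point lies in sufficiently many of $N-1$ intervals. The procedure thus runs in polynomial time.

**Theorem 5** *Fix $s,K$ and $\epsilon\in(0,1)$. There are constants $C$ and $m_0$, depending only on these, with the following property. Take any diffuse model, and run CertifyClusters with the values (2) and*
$$m\ge\max\{m_0(e+1),\;N\delta^{1-\epsilon}\}.$$
*With probability at least $1-C\delta^{\epsilon/8}$ over the coefficients and the sample, there is an injective map $\mathbf J\mapsto v(\mathbf J)$ from output clusters to vertices of $G$ such that:*

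1. *more than 95% of the members of $\mathbf J$ are $(8e+4)$-pure indicators of $v(\mathbf J)$;*
2. *every vertex with at least $40m$ $e$-pure indicators is in the image;*
3. *after a choice of sign for each reported vertex, $\hat\Phi$ is entrywise within $\tau$ of the correlation matrix of the reported vertices.*

No lower bound on the loadings is assumed, and the graph need not contain any pure cluster. If measured variables have no children, every reported vertex is latent.

## 6. Learning the structure among the certified variables

Theorem 5 reduces the structural problem to ordinary causal search on an estimated correlation matrix. When boundedly many vertices have a large number of measured descendants, nothing more has to be assumed.

**Corollary 6** *In the setting of Theorem 5, suppose at most a fixed number $k_0$ of vertices have $m$ or more measured descendants. Declare reported vertices $a,b$ independent given a set $\mathbf Q$ of other reported vertices when*
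$$|\det\hat\Phi_{\{a\}\cup\mathbf Q,\,\{b\}\cup\mathbf Q}|\le\sqrt\tau.$$
*With probability tending to one as $\delta\to0$, uniformly over such models, these decisions agree exactly with d-separation in $G$.*

On that event the FCI algorithm (Spirtes et al., 2000; Zhang, 2008) returns the correct partial ancestral graph over the reported vertices.

## 7. What cannot be learned

The number of indicators in Theorem 5 is needed even if the number of latents is known and all pure indicators are strong.

For a DAG $H$ on $k$ vertices, let $\mathcal M(H,m)$ be the class of diffuse models with $N$ measured variables in which:

- there are exactly $k$ latents, with structural model $H$ and structural coefficients in $[1,2]$;
- measured variables have no children;
- each latent is the only parent of at least $m$ measured variables, with loadings in $[1,2]$.

Here $s=k+1$, and $K$ is a sufficiently large constant depending only on $k$.

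**Theorem 7** *Fix $k\ge2$, two DAGs $H_0,H_1$ on $k$ vertices, and $A,\epsilon>0$. Let $n\to\infty$ with $N\le n^A$ and*
$$1\le m\le Nn^{-(k-1)/2-\epsilon}.$$
*Every test of $\mathcal M(H_0,m)$ against $\mathcal M(H_1,m)$ based on $n$ observations of all $N$ variables errs with probability at least $\frac12-o(1)$ on some model in one of the classes.*

Take $k=2$, with $H_0$ empty and $H_1$ the edge $L_1\to L_2$. The latent correlation is then either zero or at least $1/\sqrt2$. For polynomial $N$, Theorem 5 decides between these cases with $\max\{C,Nn^{-1/2+\epsilon}\}$ pure indicators per latent. By Theorem 7, nothing does so with $Nn^{-1/2-\epsilon}$.

The next result describes what selection can produce when there are no pure indicators at all. The *dense $k$-factor pool* is the model of Section 2 with $k$ independent latents and independent loading vectors uniform on $[-1,1]^k$.

**Theorem 8** *Fix $k\ge2$ and $m$, and let $n\to\infty$. The following hold with probability tending to one over the loadings of the dense $k$-factor pool.*

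*(a) Suppose $N\ge n^{(k-1)/2}\log^2n$. For every positive definite $k\times k$ correlation matrix $\Phi$, there are $k$ disjoint sets of $m$ measured variables whose $n$-sample law is within $o(1)$ in total variation of that of a pure measurement model with latent correlation matrix $\Phi$. That model has loadings in $[\frac14,\frac12]$ and unit error variances. The $o(1)$ is uniform in $\Phi$.*

*(b) Suppose $k=2$ and $N/n^{1/4}\to\infty$. There are $m$ measured variables whose $n$-sample law is within $o(1)$ in total variation of that of a one-factor model with loadings in $[\frac14,\frac12]$.*

In (a), $\Phi$ may be faithful to any DAG. A method that reliably recovers that DAG from pure measurements will also report it on the selected variables, and will report it again in a replication.

Part (b) measures the cost of ignoring discarded variables. With clusters of fixed size, every test confined to the retained variables can be misled once $N\gg n^{1/4}$. CertifyClusters remains sound up to $N=n^{1/2-\epsilon}$ with clusters of a sufficiently large fixed size.

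## 8. Generalizations and limits

Theorem 4 concerns only covariances, so it holds for non-Gaussian errors. Theorem 5 uses normality only to bound $\max|\hat\rho_{jw}-\rho_{jw}|$ by a constant times $\delta$.

A1 cannot be replaced by a bound on in-degree. Take a latent chain $L_1\to\cdots\to L_D$ with coefficients in $[2,3]$ and unit error variances. Give every measured variable the parents $L_{D-1}$ and $L_D$, with loadings in $[1,2]$. All measured correlations are $1-O(4^{-D})$. For $D$ of order $\log(1/\tau)$ the entire pool is $(1,\tau,0)$-coherent. Yet relative to any single vertex, every measured variable has $N-1$ partners.

The lower bound uses loading densities that are bounded but vary on a small scale. Additional knowledge of those densities, such as smoothness, might lower the threshold. Our constants are also large, and we make no claim about performance at particular sample sizes.

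## 9. Conclusion

In diffuse linear models with bounded ancestry, the evidence that a fitting cluster gives for a latent cause depends on the fraction of the pool it retains. Above roughly $n^{-1/2}$, and above a constant cluster size, fit against the whole pool certifies actual vertices. Below that fraction, opposite causal hypotheses can be indistinguishable. Several questions remain:

- Can the factors $n^{\epsilon}$ be replaced by logarithms?
- What approximate conclusion replaces Theorem 4 in deep graphs?
- Can Theorem 4 for $q>1$ be turned into an efficient search for latents that have no indicators of their own?

## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants depending only on the parameters fixed in the statement being proved.

By A1 and A2, every variable has variance in $[1/K,C]$. For a set $\mathbf U$ of boundedly many vertices,
$$\operatorname{cov}(X_{\mathbf U})\succeq cI. \tag{3}$$
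Indeed, conditioning successively in topological order shows that the determinant is at least $K^{-|\mathbf U|}$, and the trace is bounded.

The *reference law* makes the coefficients independent and uniform on $[-K,K]$. By A3, an event involving $d$ coefficients has probability at most $(2K^2)^d$ times its reference probability. We use this only for bounded $d$.

We need some further definitions.

- Let $j$ be measured, and let $T\subseteq\operatorname{An}(j)\setminus\{j\}$ be closed under taking ancestors. The *petal* of $j$ is $P_j=\operatorname{An}(j)\setminus T$. The *exit set* $E$ consists of the vertices of $T$ with a child in $P_j$. We say that $j$ has *type* $(T,E)$. Each measured variable has at most $2^s$ types.
- Let $a_{xj}$ be the total effect of $x$ on $j$, with $a_{jj}=1$. Relative to a type,
$$X_j=b_j\cdot X_E+R_j,\qquad b_{jv}=\sum_{x\in P_j:\,v\to x}\lambda_{vx}a_{xj},\qquad R_j=\sum_{x\in P_j}a_{xj}\zeta_x.$$
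The vector $b_j$ is bounded and depends only on coefficients of edges into $P_j$. A *partner* is a measured $w\neq j$ with an ancestor in $P_j$.
- A *sunflower* is an ordered tuple of $r\ge2$ measured variables of one type with pairwise disjoint petals. The tuple determines the type, since $T$ is the intersection of any two of its ancestor sets.
- The *strength* of a sunflower is $\min_{|u|=1}|Bu|$, where $B$ has rows $b_j$. It is infinite if $E=\emptyset$.

**Lemma 9** *Fix $\beta\in(0,1)$, and let $j$ have type $(T,E)$. Under the reference law, for every unit vector $u\in\mathbb R^E$ and every partner $w$,*
$$\mathbb E|u\cdot b_j|^{-\beta}\le C,\qquad \mathbb E|\operatorname{cov}(R_j,X_w)|^{-\beta}\le C.$$

**Proof:** If $Y$ and $Z$ do not involve the coefficient $\lambda$, integrating over $\lambda$ gives
$$\mathbb E|\lambda Y+Z|^{-\beta}\le C\,\mathbb E|Y|^{-\beta}. \tag{4}$$
If $p\to z$ is the last edge of a directed path from $x$ to $z$, then $a_{xz}=\lambda_{pz}a_{xp}+Z$, with $a_{xp}$ and $Z$ free of $\lambda_{pz}$. Induction gives $\mathbb E|a_{xj}|^{-\beta}\le C$ for $x\in\operatorname{An}(j)$.

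Choose $v\in E$ with $|u_v|\ge s^{-1/2}$, and an edge $v\to x$ into $P_j$. The coefficient of $\lambda_{vx}$ in $u\cdot b_j$ is $u_va_{xj}$. So (4) proves the first bound.

For the second, let $Y_z$ be the part of $X_z$ due to the errors in $P_j$, so that $\operatorname{cov}(R_j,X_w)=\operatorname{cov}(Y_j,Y_w)$. We bound $\mathbb E|\operatorname{cov}(Y_z,Y_{z'})|^{-\beta}$ whenever $z\in P_j$ and $z,z'$ have a common ancestor $x\in P_j$. The induction is on $|\operatorname{An}(z)|+|\operatorname{An}(z')|\le2s$.

*Case 1: $z=z'$.* The covariance is a variance, and it is at least $1/K$.

*Case 2: $z'$ is not an ancestor of $z$.* Then $x\ne z'$. Let $p\to z'$ end a directed path from $x$. Expanding the equation for $z'$ gives
$$\operatorname{cov}(Y_z,Y_{z'})=\lambda_{pz'}\operatorname{cov}(Y_z,Y_p)+Z,$$
where neither the last covariance nor $Z$ involves $\lambda_{pz'}$. Apply (4) and the induction hypothesis.

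*Case 3: $z'$ is a proper ancestor of $z$.* Expand the equation for $z$ in the same way. The chosen parent $p$ descends from $x$ and is an ancestor of $j$. Since $T$ is closed under ancestors, $p\in P_j$, and the induction hypothesis applies. □

**Lemma 10** *Fix $\beta\in(0,1)$ and $r\ge2$. In a diffuse model, a given sunflower of length $r$ has strength below $t\in(0,1)$ with probability at most $Ct^{\beta r-s}$.*

**Proof:** Take a $t$-net of the unit sphere of $\mathbb R^E$ with at most $(3/t)^s$ points. If the strength is below $t$, some net point $u$ has $|u\cdot b_j|\le Ct$ for all $r$ members.

The petals are disjoint, so the $b_j$ are independent under the reference law. By Lemma 9 and Markov's inequality, the event for a fixed $u$ has reference probability at most $Ct^{\beta r}$. It involves at most $rs^2$ coefficients. Transfer the bound to the given law and sum over the net. □

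Call a set $\mathbf F$ of measured variables of one type *$\eta$-spread* if every vertex lies in at most $\eta|\mathbf F|$ of its petals.

**Lemma 11** *Let $\eta\in(0,1)$, $\eta_0=2^{-s-1}\eta$ and $c_1=2^{-s-1}\eta_0^s$. Every set $\mathbf J$ of at least $1/c_1$ measured variables contains an $\eta$-spread set with at least $c_1|\mathbf J|$ members.*

**Proof:** Put $\mathbf J_T=\{j\in\mathbf J:T\subseteq\operatorname{An}(j)\}$. Choose $T$ maximal under inclusion subject to $|\mathbf J_T|\ge\eta_0^{|T|}|\mathbf J|$. The empty set qualifies, and necessarily $|T|\le s$.

By maximality, each $x\notin T$ is an ancestor of fewer than $\eta_0|\mathbf J_T|$ members of $\mathbf J_T$. In particular, $T$ is closed under ancestors. By acyclicity, at most one member of $\mathbf J_T$ lies in $T$. Remove it and take the most frequent exit set among the rest. Since $|\mathbf J_T|\ge2$, this leaves at least $2^{-s-1}|\mathbf J_T|$ variables, and they form the required set. □

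### Proof of Theorem 4

By enlarging $C$, we may assume that $\tau$ is small. Set
$$\beta=1-\frac\epsilon4,\quad t=\tau^{1-\epsilon/4},\quad t'=\tau^{\epsilon/8},\quad r=\left\lceil\frac{32(s+q+1)}{\epsilon}\right\rceil,\quad \eta=\frac1{8(s+2)(q+1)^2r^2}.$$
Take $c_1$ from Lemma 11 and $m_0=1/(c_1\eta)$. A *family* will mean an $\eta$-spread set with at least $c_1m$ members.

For each type that has a family, fix one such family, depending only on $G$, and call it the *witness family* of the type. There are at most $2^sN/(c_1m)$ such types.

For each pair $(j,T)$ with more than $4e$ partners, fix $4e+1$ of them. Call the pair *unlucky* if at least $2e+1$ of these satisfy $|\operatorname{cov}(R_j,X_w)|<t$. By Lemma 9 and Markov's inequality, a given pair is unlucky with probability at most $Ct^\beta$.

*Step 1: Three events that do not depend on $\mathbf J$.*

- (E1) In each witness family, at most a fraction $\eta$ of the ordered $r$-tuples are sunflowers of strength below $t'$.
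- (E2) The whole pool has at most $\eta(c_1m)^r$ sunflowers of length $r$ and strength below $t$.
- (E3) There are at most $c_1m/2$ unlucky pairs.

By Lemma 10, the bound on unlucky pairs and Markov's inequality, the failure probabilities are at most
$$C(N/m)\,t'^{\,\beta r-s},\qquad C(N/m)^r\,t^{\beta r-s},\qquad C(N/m)\,t^\beta.$$
We have $N/m\le\tau^{-(1-\epsilon)}$, $t^\beta\le\tau^{1-\epsilon/2}$ and $\beta r-s\ge16/\epsilon$. So the three bounds are at most $C\tau$, $C\tau^{\epsilon r/2-s}\le C\tau$, and $C\tau^{\epsilon/2}$.

Fix coefficients satisfying E1–E3, and let $\mathbf J$ be $(q,\tau,e)$-coherent. Coherence has the following consequence.

(∗) *A covariance matrix of bounded size, with rows indexed in $\mathbf J$, columns indexed in $\mathbf O$, and no column equal to or exceptional for any row, has $(q+1)$-th singular value at most $C\tau$.*

Let $\mathbf S$ be the union of the exit sets of all families contained in $\mathbf J$.

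*Step 2: $|\mathbf S|\le q$.* Otherwise there are at most $q+1$ families in $\mathbf J$ whose exit sets $E_a$ have a union $\mathbf U$ with more than $q$ elements. Draw $r$ *rows* from each of these families and $r$ *columns* from each corresponding witness family, all independently and uniformly. There are $d\le2(q+1)r$ draws.

- For each ordered pair of draws, the petal of the first meets the ancestors of the second with probability at most $s\eta$.
- A given column is exceptional for a given row with probability at most $e/(c_1m)\le\eta$.
- By E2, each tuple of rows is a sunflower of strength below $t$ with probability at most $\eta$. By E1, the same holds for each tuple of columns with $t'$ in place of $t$.

These probabilities sum to at most $d^2(s+2)\eta\le1/2$. Fix an outcome in which none of the events occurs.

The drawn variables are then distinct, and each tuple is a sunflower. Each residual $R_j$ is independent of the other drawn variables. It is also independent of $X_{\mathbf U}$, because every member of $\mathbf U$ is an ancestor of at least two drawn variables. So the covariance matrix of rows with columns is
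$$B\operatorname{cov}(X_{\mathbf U})B'^{\top},$$
where the rows of $B$ and $B'$ are the vectors $b_j$ padded with zeros.

For $u\in\mathbb R^{\mathbf U}$ we have $|Bu|^2\ge t^2\sum_a|u_{E_a}|^2\ge t^2|u|^2$, and similarly $|B'u|\ge t'|u|$. By (3), the displayed matrix has $|\mathbf U|>q$ singular values of size at least $ctt'=c\tau^{1-\epsilon/8}$. For small $\tau$ this contradicts (∗).

*Step 3: Every family $\mathbf F\subseteq\mathbf J$ has a member with at most $4e$ partners.* Suppose not. By E3, the set $\mathbf F'$ of members that are not unlucky contains at least half of $\mathbf F$. Each $j\in\mathbf F'$ has at least $2e+1$ partners with $|\operatorname{cov}(R_j,X_w)|\ge t$. Choose a set $D_j$ of $e+1$ of these that are not exceptional for $j$.

Draw $r$ independent pairs $(j_a,w_a)$, with $j_a$ uniform in $\mathbf F'$ and $w_a$ uniform in $D_{j_a}$. The ancestors of any fixed $w$ meet at most a fraction $2s\eta$ of the petals of $\mathbf F'$. Hence
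$$\Pr(w_b=w)\le 2s\eta/(e+1).$$
For $a\ne b$, it follows that $P_{j_a}$ meets $\operatorname{An}(w_b)$ with probability at most $2s\eta$, and that $w_b$ is exceptional for $j_a$ with probability at most $2s\eta$. Since $4r^2s\eta<1$, some outcome avoids all these events.

In that outcome no $w_b$ equals any $j_a$, and
$$\operatorname{cov}(X_{j_a},X_{w_b})=b_{j_a}\cdot\operatorname{cov}(X_E,X_{w_b})+\mathbf 1_{a=b}\operatorname{cov}(R_{j_a},X_{w_a}).$$
This is a matrix of rank at most $s$ plus a diagonal matrix with diagonal entries of size at least $t$. By Weyl's inequality, its $(r-s)$-th singular value is at least $t$. Since $r-s>q$, this contradicts (∗).

*Step 4: Conclusion.* Suppose at least $m$ members of $\mathbf J$ are not $4e$-pure for $\mathbf S$. By Lemma 11 they contain a family, of type $(T,E)$ say, and $E\subseteq\mathbf S$. Step 3 gives a member $j$ with at most $4e$ partners.

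Each vertex of $\mathbf S$ has at least $c_1m>4e+1$ measured descendants. So no vertex of $P_j$ is an ancestor of a member of $\mathbf S$. Every directed path from $T$ to $j$ passes through $E$. Therefore $P(j,\mathbf S)=P_j$, and $j$ is $4e$-pure for $\mathbf S$. This is a contradiction. □

### Proof of Theorem 5

We may assume that $\delta$ is small and $m_0$ large. Bernstein's inequality and a union bound give $\max|\hat\rho_{jw}-\rho_{jw}|\le C\delta$ with probability at least $1-1/n$. On this event every $\mathbf J_i$ is $(1,2\tau,2e+1)$-coherent.

Apply Theorem 4 with these parameters and with $\epsilon/2$ in place of $\epsilon$. This is allowed because $(2\tau)^{1-\epsilon/2}\le\delta^{1-\epsilon}$ for small $\delta$. The total failure probability so far is at most $C\delta^{\epsilon/8}$.

*Step 1: Soundness.* For each retained $\mathbf J$ we obtain a set $\mathbf S$ with $|\mathbf S|\le1$. Call the members that are $(8e+4)$-pure for $\mathbf S$ *genuine*. Fewer than $m\le|\mathbf J|/20$ members are not genuine.

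A genuine $j$ is strong, so $|\rho_{jw}|\ge\kappa^2/2$ for some $w\neq j$ that is not a partner. Hence $\mathbf S=\{v\}$ for some $v=v(\mathbf J)$. Writing $\ell_j=\rho_{jv}$, we have
$$\rho_{jw}=\ell_j\rho_{vw}\qquad\text{for every non-partner } w\ne j. \tag{5}$$
Thus $|\ell_j|\ge\kappa^2/2$, and $v$ is an ancestor of $j$. This proves the first claim.

*Step 2: Signs.* For genuine $j,j'$, choose $w\notin\{j,j'\}$ with $|\hat\rho_{jw}|\ge\kappa^2$ that is neither a partner of, nor exceptional for, either of them. This is possible since $m>20e+11$.

By (5), both $|\rho_{jw}|$ and $|\rho_{j'w}|$ are at least $\kappa^4/4>2\tau$. If $\mathbf J=\mathbf J_i$, then $f_j\hat\rho_{iw}$ has the sign of $\ell_j\rho_{vw}$, and likewise for $j'$. So $\operatorname{sign}(f_j\ell_j)$ has one value, $\varsigma_{\mathbf J}$, for all genuine members.

*Step 3: Correlations.* Choose a sextuple uniformly in Step 3 of the algorithm. Its entries are genuine, distinct, and not partners of one another with probability at least
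$$1-\frac6{20}-\frac{30(8e+5)}{20m}>\frac12.$$
For such a sextuple, $\rho_{jj'}=\ell_j\ell_{j'}$, and similarly for the other pairs within a triple. Also $\rho_{jl}=\ell_j\ell_l\rho_{vv'}$, where $v'=v(\mathbf J')$. Here the residual of $l$ is independent of $X_v$ because $v\in\operatorname{An}(j)$ and $j$ is not a partner of $l$.

The correlations within each triple have size at least $\kappa^4/4$. So the statistic equals
$$\varsigma_{\mathbf J}\varsigma_{\mathbf J'}\rho_{vv'}+O(\delta/\kappa^4).$$
The median is therefore within $\tau$ of $\varsigma_{\mathbf J}\varsigma_{\mathbf J'}\rho_{vv'}$.

By (3), distinct vertices have $|\rho_{vv'}|\le1-c$. Hence Step 4 of the algorithm keeps exactly one set for each vertex that occurs. This proves injectivity and the third claim.

*Step 4: Completeness.* Let $v$ have at least $40m$ $e$-pure indicators, and fix $40m$ of them. Each has type $(\operatorname{An}(v),\{v\})$, and each petal meets at most $e$ others. Call an indicator *weak* if $|\ell_j|<2\kappa$.

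Put $r=\lceil2s+80/\epsilon\rceil$. If $20m$ of the indicators are weak, they form at least $(20m-r(e+1))^r\ge(10m)^r$ sunflowers of length $r$ and strength below $C\kappa$. By Lemma 10 with $\beta=1/2$ and Markov's inequality, this has probability at most $C\kappa^{r/2-s}\le C\delta^2$. There are at most $sN/m\le s/\delta$ such vertices $v$. So, outside an event of probability $C\delta$, each has at least $20m$ indicators that are not weak.

Two of these that are not partners have correlation of size at least $4\kappa^2$, so all of them are strong. Fix one, $i$. For any of them, $j$, the choice $f_j=\ell_j/\ell_i$ fits to within $C\delta/\kappa\le\tau$, except at $i$ and at partners of $i$ or $j$. Thus $\mathbf J_i$ contains them all and is retained.

Let $v'=v(\mathbf J_i)$, and take one of these indicators $j$ that is genuine. If $v'\notin\operatorname{An}(v)$, then $v'\in P(j,\{v\})$. This is impossible, because $v'$ has more than $19m$ measured descendants and $j$ has at most $e$ partners. Exchanging the roles of $v$ and $v'$, with $8e+4$ in place of $e$, gives $v\in\operatorname{An}(v')$. Hence $v'=v$. □

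### Proof of Corollary 6

All reported vertices lie in a set of at most $k_0$ vertices determined by $G$. Rescale the variables so that all error variances are one. This preserves correlations, and A2 and A3 continue to hold with a larger constant.

Each covariance minor in question is then a polynomial in boundedly many coefficients. It vanishes identically exactly when the corresponding d-separation holds (Spirtes et al., 2000). By A1, only finitely many such polynomials occur, up to renaming variables. The zero set of a nonzero polynomial has measure zero. So by A2 and A3, with probability tending to one uniformly, all the correlation minors that do not vanish identically exceed $2\sqrt\tau$ in size. By Theorem 5, their absolute values are estimated to within $C\tau$. □

### Proof of Theorem 7

For $b\in\{0,1\}$, draw the coefficients of $H_b$ independently and uniformly from $[1,2]$. Let $\Lambda_b$ be the coefficient matrix and $M_b=(I-\Lambda_b)^{-1}$. Under hypothesis $b$ the latents are $M_b\xi$, with $\xi\sim N(0,I_k)$. Each measured variable is $x_j\cdot\xi+\zeta_j$, with unit error variance. Both matrices are drawn under both hypotheses.

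*Step 1: The loadings.* Let $\nu_b$ be the law of a uniformly chosen row of $M_b$ multiplied by an independent uniform number in $[1,2]$. Under hypothesis $b$, this is the loading vector of a variable with one parent. The rows have length at least one, so $\nu_b$ gives mass at most $C\theta$ to any ball of radius $\theta$.

Let $u$ be the uniform density on a cube, depending only on $k$, that contains the unit neighborhoods of all possible supports of $\nu_0$ and $\nu_1$.

Fix an integer $D$. Take a bounded function $h$, supported on the unit ball, with integral one and all moments of orders $1,\dots,D-1$ equal to zero. A suitable polynomial restricted to the ball will do. Put
$$h_\theta(x)=\theta^{-k}h(x/\theta),\qquad\theta=n^{-1/2-\epsilon/(2k-2)},\qquad\alpha=c\,\theta^{k-1}.$$
Then $|\nu_b*h_\theta|\le C\theta^{1-k}$. Choose $c$ so that $\alpha\le1/4$ and $\alpha|\nu_b*h_\theta|\le u/4$.

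Under hypothesis $b$, generate the measured variables independently given $M_0,M_1$. With probability $\alpha$, a variable has one parent and $x_j\sim\nu_b$. Otherwise it has all $k$ latents as parents, and $x_j$ has density
$$\frac{(1-2\alpha)u+\alpha\,\nu_{1-b}*h_\theta}{1-\alpha}.$$
This is a probability density bounded by $2u$.

The edge coefficients of such a variable are $M_b^{-\top}x_j$, and $\det M_b=1$. So they have bounded range and bounded density, with bounds depending only on $k$. The random graph is independent of $M_0,M_1$. Conditional on the graph, we therefore have a diffuse model.

The number of single-parent children of each latent is binomial with mean $N\alpha/k\ge cn^{\epsilon/2}m$. Hence the model belongs to $\mathcal M(H_b,m)$ with probability $1-o(1)$.

*Step 2: The two mixtures are close.* Condition on $M_0,M_1$ and on the $n\times k$ matrix $\Xi$ of sampled values of $\xi$. These have the same law under both hypotheses. The $N$ data columns are now independent, each with density $\int g_x\,\mu_b(dx)$. Here $g_x$ is the density of $N(\Xi x,I_n)$, and the loading laws satisfy
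$$\mu_0-\mu_1=\alpha(\nu_0-\nu_0*h_\theta)-\alpha(\nu_1-\nu_1*h_\theta).$$
The $D$-th derivative of $x\mapsto g_x$ in direction $z$ has $L^1$ norm $C_D|\Xi z|^D$. Taylor's formula and the vanishing moments of $h$ give
$$\Big\|g_x-\int g_{x+z}\,h_\theta(z)\,dz\Big\|_1\le C(\theta\|\Xi\|)^D.$$
Sum over the columns and use $\mathbb E\|\Xi\|^D\le Cn^{D/2}$. The two laws of the full data set are at total variation distance at most
$$CN(\theta\sqrt n)^D\le Cn^{A-D\epsilon/(2k-2)}.$$
This tends to zero for large enough $D$.

So the two average error probabilities of any test sum to at least $1-o(1)$. By Step 1, some model in one of the two classes has error probability at least $\frac12-o(1)$. □

### Proof of Theorem 8

Write $\xi$ for the vector of $k$ independent latents and $x_j$ for the loading vectors.

(a) Define $\theta$ by $\theta^{k-1}=n^{-(k-1)/2}(\log n)^{-1/2}$. For a unit vector $u$, a loading vector lies within $\theta$ of the segment $\{\ell u:\frac14\le\ell\le\frac12\}$ with probability at least $c\theta^{k-1}$. The expected number that do so is at least $c(\log n)^{3/2}$.

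Apply Chernoff's bound at each point of a $\theta$-net of the sphere, which has polynomially many points. With probability tending to one, every such segment has at least $km$ loading vectors within distance $2\theta$.

Given $\Phi$, choose unit vectors $u_1,\dots,u_k$ with Gram matrix $\Phi$. Choose disjoint sets of $m$ variables near the respective segments. Replace each chosen $x_j$ by the nearest point $\ell_ju_a$ of its segment. The result is a pure measurement model with latents $u_a\cdot\xi$, whose correlation matrix is $\Phi$.

Conditioning on $\xi$ shows that the Kullback–Leibler divergence between the two $n$-sample laws is at most
$$\frac n2\sum_j|x_j-\ell_ju_a|^2\le2kmn\theta^2\to0.$$
Pinsker's inequality completes the proof of (a).

(b) Choose $\theta$ with $N\theta\to\infty$ and $n\theta^4\to0$. Use the coordinates of (1) with $u=(1,1)/\sqrt2$. With probability tending to one, $m$ variables have $\ell_j\in[\frac14,\frac12]$ and $|z_j|\le\theta$.

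Their covariance matrix is $\Sigma_0+zz^\top$, where $\Sigma_0=I+\ell\ell^\top$ is a one-factor covariance matrix. Put $\omega=z^\top\Sigma_0^{-1}z\le m\theta^2$. The divergence between the $n$-sample laws is
$$\frac n2\big(\omega-\log(1+\omega)\big)\le\frac{nm^2\theta^4}{4}\to0,$$
and Pinsker's inequality applies again. □
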